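# The Worst-Case Bias of the Akaike Information Criterion for Dependent and Misspecified Non-nested Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Akaike Information Criterion (AIC) underestimates the risk of the best fitting of $q$ models with $k$ parameters each. Schmidt and Makalic computed the required correction when the models are independent and all contain a true distribution with no free parameters. This paper removes these restrictions. The main result is an explicit bound on the correction that holds under arbitrary dependence and local misspecification. The bound is attained up to a factor tending to one as $q\to\infty$, uniformly in the number of parameters and the amount of misspecification. For fixed $k$ the worst-case correction is asymptotically twice that of the independent case, even when one candidate is correct. The worst case is also determined for candidates of differing dimensions and for all-subsets regression.

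## 1 Introduction

The AIC [1] is usually applied by scoring many models and reporting the one with the smallest score. Each score may be an unbiased estimate of risk, but the smallest is not. Schmidt and Makalic [2] quantified this effect for $q$ candidates with $k$ parameters each. They showed that the penalty $2k$ should be replaced by $2\alpha(k,q)$, where $\alpha(k,q)$ is the expected maximum of $q$ independent $\chi^2_k$ variates. Their theorem requires independent candidates that all contain the truth. Neither condition usually holds in subset regression, where models share features and most of them omit a relevant one.

Later work has treated normal regression, where half the additional bias is called the *excess degrees of freedom*. Janson, Fithian and Hastie [3] showed that degrees of freedom can be arbitrarily large if the truth is unrestricted. Tibshirani and Rosset [4] related the excess to the risk of the selected model. Cauchois, Ali and Duchi [5], correcting an argument in [4], bounded the excess by an unspecified multiple of
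$$\sqrt{R\log q}+\log q\,\{1+\log_+((\log q)/R)\},$$
where $R$ is the risk of the best candidate. Their result also covers linear smoothers, which are not considered here. Related risk bounds are given by Birgé and Massart [6] and surveyed by Arlot [7]. General bounds on the bias of a selected statistic appear in [8, 9]. To our knowledge, the actual value of the worst-case bias of AIC has not been determined.

The main contribution of this paper is to determine it, to first order in $q$ and uniformly in the other parameters (Theorem 1). For fixed $k$ we also obtain the second-order term (Theorem 2): while $\alpha(k,q)\sim2\log q$, the worst case is
$$4\log q-2\log\log q+O(\log\log\log q).$$
Thus *slightly wrong models can produce twice as much bias as the same number of correct, independent ones*. Theorem 3 gives the sharp form of the bound in [5] for models of differing dimensions. Theorem 4 shows that all-subsets regression attains the bound of Theorem 1.

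## 2 Akaike's Information Criterion

This section fixes notation and collects the probability estimates used in the proofs. Throughout, $c$, $c'$ and $C$ denote positive universal constants.

### 2.1 Model Fitting and Selection

Let $\mathbf y=(y_1,\dots,y_n)$ have density $p_*$ with finite entropy, and let $\Gamma$ be a finite set of candidate models. Model $m\in\Gamma$ has $k_m$ parameters and maximum likelihood estimate $\hat\theta_m$. Write $\Delta(p_*\|\theta)$ for the Kullback–Leibler (K–L) divergence from $p_*$ to $p(\cdot|\theta)$, and $d(\theta)=2\mathrm E[\log 1/p(\mathbf y|\theta)]$ for twice the cross-entropy. The selected model $\hat m$ minimises
$$\mathrm{AIC}(m)=2\log 1/p(\mathbf y|\hat\theta_m)+2k_m .$$
When the $k_m$ are equal, it is the model with the largest likelihood. Define
$$a_m=2\log\frac{p(\mathbf y|\hat\theta_m)}{p_*(\mathbf y)},\qquad c_m=2\Delta(p_*\|\hat\theta_m).$$
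Then $\hat m$ maximises $a_m-2k_m$, and the downward bias of its score is
$$\mathrm E[d(\hat\theta_{\hat m})]-\mathrm E[\mathrm{AIC}(\hat m)]=\mathrm E[a_{\hat m}+c_{\hat m}-2k_{\hat m}].\tag{1}$$

### 2.2 Gaussian Configurations

Let $Z$ be a standard normal vector. A *configuration* assigns to each $m\in\Gamma$ an orthogonal projection $P_m$ of rank $k_m$ and a vector $b_m$ with $P_mb_m=0$. Put
$$X_m=\|P_mZ\|^2,\qquad W_m=b_m'Z,\qquad r_m=\|b_m\|,\qquad S_m=X_m+2W_m-r_m^2 .$$
For each $m$, the variates $X_m\sim\chi^2_{k_m}$ and $W_m\sim N(0,r_m^2)$ are independent. With $\hat m$ maximising $S_m-2k_m$, define the *excess* and the *risk* by
$$D=\mathrm E[X_{\hat m}+W_{\hat m}-k_{\hat m}],\qquad \mathcal R=\mathrm E[X_{\hat m}+r_{\hat m}^2].$$
Since $\mathrm E[S_m-2k_m]=-(k_m+r_m^2)$, we have, as in [4, Theorem 1],
$$\mathcal R=2D-\mathrm E\big[\max_m(S_m-2k_m)\big]\le\min_m(k_m+r_m^2)+2D.\tag{2}$$

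**Example: Normal Regression.** Let $\mathbf y=\mu+Z$, with known unit noise variance, and let $P_m$ project onto the features of model $m$. Take $b_m=P_m\mu-\mu$. The fitted mean is $\mu+P_mZ+b_m$, so $a_m=S_m$ and $c_m=X_m+r_m^2$. The bias (1) is exactly $2D$. Any such regression embeds isometrically in $\mathbb R^n$ for every larger $n$, so the lower bounds below persist as the sample size grows.

### 2.3 Maxima of Chi-Squared and Normal Variates

Jensen's inequality gives, for arbitrarily dependent variates,
$$\mathrm E\big[\max_mY_m\big]\le\log\sum_m\mathrm E[e^{Y_m}].\tag{3}$$
For real $k>0$ and $u\ge0$, let
$$I_k(u)=\frac12\left\{u-k\log\left(1+\frac uk\right)\right\}=\frac{u^2}2\int_0^1\frac{x\,dx}{k+ux},\tag{4}$$
and let $U_k$ be its inverse. For integer $k\ge1$, the Chernoff bound is $\mathrm P(\chi^2_k>k+U_k(\ell))\le e^{-\ell}$. The inequalities $I_k(u)\le u^2/(4k)$ and $\log(1+2x+2x^2)\le2x$ give the standard estimates
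$$2\sqrt{k\ell}\le U_k(\ell)\le2\sqrt{k\ell}+2\ell.\tag{5}$$

We write $L=\log q$. For large $q$ we also use
$$\tau=\log L,\qquad \varepsilon_q=\sqrt{\tau/L},\qquad L'=(1-5\varepsilon_q)L,\qquad M(\ell)=\left\lceil L^3e^{(\sqrt\ell+\sqrt\tau)^2}\right\rceil .$$
"Large $q$" always means larger than a universal constant.

**Lemma 1:** Let $q$ be large and $0\le\ell\le L$. Each of the following events has probability at least $1-1/L$.

1. The maximum of $M(\ell)$ independent $\chi^2_k$ variates is at least $k+u+U_k(\tau)$, where $k\ge1$ and $I_k(u)\le\ell$.
2. The maximum of $M(\ell)$ independent standard normal variates is at least $\sqrt{2\ell}+\sqrt{2\tau}$.

*Proof:* Put $h=(\sqrt\ell+\sqrt\tau)^2\le4L$. By (4), $\sqrt{I_k(u)}/u$ is decreasing, so $\sqrt{I_k}$ is subadditive. Hence $u+U_k(\tau)\le U_k(h)$.

By Stirling's formula, the $\chi^2_k$ density at $k+x$, for $x\ge0$, is at least $c\sqrt k\,e^{-I_k(x)}/(k+x)$. Substituting $s=I_k(x)$ and using (5),
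$$\mathrm P(\chi^2_k>k+U_k(h))\ge\int_h^\infty\frac{2c\sqrt k}{U_k(s)}e^{-s}ds\ge c\int_h^{h+1}\frac{e^{-s}\,ds}{\sqrt s+s}\ge\frac{c'e^{-h}}{1+h}.$$
Mills' ratio gives a lower bound of the same form for the normal tail at $\sqrt{2h}$. Each failure probability is therefore at most $\exp\{-c'L^3/(1+4L)\}\le1/L$. □

## 3 The Bias in AIC for Dependent and Misspecified Models

Fix $\Gamma$ and let $n\to\infty$. The truth may vary with $n$, as in the local misspecification framework of [10]. Let $\theta_m^*$ be the parameter of model $m$ closest to $p_*$ in K–L divergence, with Fisher information $\mathbf J_m$. Put
$$\xi_m=\mathbf J_m^{1/2}(\hat\theta_m-\theta_m^*),\qquad \Lambda_m=2\log\frac{p(\mathbf y|\theta^*_m)}{p_*(\mathbf y)}.$$
We assume the following.

1. For each model, $2\Delta(p_*\|\theta_m^*)\to r_m^2<\infty$.
2. The usual quadratic expansions hold: $a_m=\Lambda_m+\|\xi_m\|^2+o_p(1)$ and $c_m=r_m^2+\|\xi_m\|^2+o_p(1)$.
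3. The collection $(\xi_m,\Lambda_m)_{m\in\Gamma}$ has a jointly normal limit. In this limit, for each $m$, the variates $\xi_m\sim N(0,\mathbf I)$ and $\Lambda_m\sim N(-r_m^2,4r_m^2)$ are uncorrelated.
4. The $a_m$ and $c_m$ are uniformly integrable.

The dependence between different models is unrestricted, and no model need contain the truth. The setting of [2] corresponds to independent models with $r_m=0$ and $\Lambda_m=0$. Assumptions 3 and 4 make explicit the regularity needed to pass to joint limits and expectations.

**Lemma 2:** Under these assumptions there is a configuration, with the given $k_m$ and $r_m$, such that
$$\mathrm E[\mathrm{AIC}(\hat m)]+2D=\mathrm E[d(\hat\theta_{\hat m})]+o_n(1),\qquad 2\mathrm E[\Delta(p_*\|\hat\theta_{\hat m})]=\mathcal R+o_n(1).\tag{6}$$

*Proof:* Represent the normal limit as $\xi_m=B_m'Z$ and $\Lambda_m=2b_m'Z-r_m^2$. Assumption 3 gives $B_m'B_m=\mathbf I$, $\|b_m\|=r_m$ and $B_m'b_m=0$. With $P_m=B_mB_m'$, the pairs $(a_m,c_m)$ converge jointly in distribution to $(S_m,X_m+r_m^2)$.

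Each $S_m-2k_m$ is a polynomial in $Z$. Distinct polynomials tie with probability zero, while identical ones have the same $P_m$ and $b_m$. By the continuous mapping theorem, $(a_{\hat m},c_{\hat m},k_{\hat m})$ therefore converges in distribution to its counterpart in the configuration, however ties are broken. Since $\Gamma$ is finite, Assumption 4 gives convergence of expectations. Now apply (1). □

It remains to find how large $D$ can be. Define
$$F(k,\rho,L)=\inf_{t>0}\left\{\frac{(1+t)^2}{t}L+k\,g(t)+\frac{t\rho}2\right\},\qquad g(t)=\frac{(1+t)^2}{t}\log(1+t)-1-\frac t2 .\tag{7}$$

**Theorem 1:** Let $k\ge1$, $\rho\ge0$ and $q\ge2$. Consider at most $q$ candidates, each with $k$ parameters, such that $\min_mr_m^2\le\rho$. Write $F=F(k,\rho,\log q)$.

(a) The quantities in (6) always satisfy
$$D\le F,\qquad \mathcal R\le k+\rho+2F.$$

(b) For large $q$, and all $k$ and $\rho$, there is a normal regression of this kind with
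$$D\ge(1-C\varepsilon_q)F,\qquad \mathcal R\ge k+\rho+2(1-C\varepsilon_q)F.$$

*Proof:* We begin with some properties of $F$. Differentiation shows that
$$g(t)=\frac2t\int_0^t(1+s)\log(1+s)\,ds.$$
Thus $g$ is increasing and $t\le g(t)\le t+t^2/3$, and the infimum in (7) may be restricted to $t\le1$. The function $F$ is nondecreasing in each argument and homogeneous of degree one. Consequently,
$$F(k,\rho,sL)\ge sF(k,\rho,L)\quad(0<s\le1),\qquad F(k-1,\rho,L)\ge F(k,\rho,L)-\tfrac43 .\tag{8}$$
Using $t\le g(t)\le4t/3$ on $(0,1]$ and minimising gives, for all $k\ge0$,
$$2L+2\sqrt{L(L+k+\rho/2)}\le F(k,\rho,L)\le2L+2\sqrt{L(L+4k/3+\rho/2)}.\tag{9}$$

*Upper bound.* As is standard in model selection theory [6], we combine an exponential moment with the fact that $\hat m$ beats every fixed model. Fix $t>0$, and put $\eta=t/(1+t)^2$ and $s=t/(1+t)$. Whenever $S=X+2W-r^2$,
$$\eta\left(X+W+\frac t2S\right)=\frac{1-(1+t)^{-2}}2X+sW-\frac{s^2r^2}2.\tag{10}$$
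Evaluated at $(X_m,W_m,r_m)$, the exponential of the right side has expectation $(1+t)^k$, whatever the value of $r_m$. By (3),
$$D+k+\frac t2\mathrm E[S_{\hat m}]\le\frac{L+k\log(1+t)}\eta .$$
Also $\mathrm E[S_{\hat m}]\ge\max_m\mathrm E[S_m]\ge k-\rho$. Rearranging and minimising over $t$ gives $D\le F$. The risk bound follows from (2).

*Lower bound, step 1: target values.* Let $\kappa=k-1$. We find $u\ge0$, $z>0$ and $r>\sqrt\rho$ such that
$$I_\kappa(u)+\frac{z^2}2=L',\qquad r^2=\rho+u+2zr,\qquad f:=u+zr\ge F(\kappa,\rho,L').\tag{11}$$
When $\kappa=0$ we will have $u=0$, and we set $I_0(0)=0$.

If $\kappa+\rho>0$, take, for $0<t<1$,
$$u=\kappa t(2+t),\qquad r^2=(u+\rho)\frac{1+t}{1-t},\qquad z=\frac{tr}{1+t}.$$
The second equation in (11) holds for every $t$. The left side of the first is continuous and runs from $0$ to $\infty$, so some $t$ satisfies it. If $\kappa=\rho=0$, take $t=1$, $u=0$, $z=\sqrt{2L'}$ and $r=2z$.

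In both cases $\kappa+u=\kappa(1+t)^2$ and $z=sr$. Substitute $X=\kappa+u$ and $W=zr$ in (10). Then $S=\kappa-\rho$, and
$$\eta\left(\kappa+f+\frac t2(\kappa-\rho)\right)=\frac{u+z^2}2=L'+\kappa\log(1+t).$$
Hence $f=L'/\eta+\kappa g(t)+t\rho/2$, which proves the last part of (11).

By (9), $f\ge4L'$ and $f^2\ge2L'(2\kappa+\rho)$. Since $r^2\le\rho+2f$, it follows that
$$2\kappa+r^2\le f^2/L'.\tag{12}$$

*Step 2: a grid of candidates.* Take $M_1=M(I_\kappa(u))$ mutually orthogonal subspaces of dimension $\kappa$, with projections $Q_i$. If $\kappa=0$, take $M_1=1$ and $Q_1=0$ instead. Take $M_2=M(z^2/2)$ orthonormal vectors $e_j$ orthogonal to these subspaces.

The configuration has a candidate $(Q_i,re_j)$ for every pair $(i,j)$, and a reference candidate $(Q_1,\sqrt\rho\,e_1)$. For large $q$ their number is
$$M_1M_2+1\le5L^6\exp\{L'+2\sqrt{2L\tau}+2\tau\}\le q .$$
Write $x_i=\|Q_iZ\|^2$ and $\zeta_j=e_j'Z$. Candidate $(i,j)$ has $S=x_i+2r\zeta_j-r^2$, so the best pair maximises $x_i$ and $\zeta_j$ separately.

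Let $v=U_\kappa(\tau)$, with $v=0$ if $\kappa=0$. Let $A$ be the event that
$$\max_ix_i\ge\kappa+u+v,\qquad x_1\le\kappa+v,\qquad\max_j\zeta_j\ge z+\sqrt{2\tau},\qquad\zeta_1\le\sqrt{2\tau}.$$
Lemma 1 and the Chernoff bounds give $\mathrm P(A^c)\le4/L$. On $A$, by (11), the best pair has
$$S\ge\kappa+v+2r\sqrt{2\tau}-\rho>x_1+2\sqrt\rho\,\zeta_1-\rho .$$
It therefore beats the reference candidate. On $A$ we thus have
$$X_{\hat m}-\kappa+W_{\hat m}\ge f,\qquad X_{\hat m}-\kappa+r_{\hat m}^2-\rho\ge2f .$$
On every outcome, $X_{\hat m}\ge x_1$, $W_{\hat m}\ge-r|\zeta_1|$ and $r_{\hat m}^2\ge\rho$. By the Cauchy–Schwarz inequality and (12), the contribution of $A^c$ to the expectation of either left side is at least
$$-\frac{2(\sqrt{2\kappa}+r)}{\sqrt L}\ge-\frac{4f}L.$$
Therefore
$$D\ge(1-8/L)f,\qquad \mathcal R\ge\kappa+\rho+2(1-8/L)f.\tag{13}$$

*Step 3: realisation as a regression.* Add a new coordinate direction $e_0$ and let $\mu=Te_0$. Let model $m$ be the linear span of the range of $P_m$ and the feature $Te_0+b_m$. It has $k$ parameters, and its bias vector is
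$$\frac{T^2b_m-Tr_m^2e_0}{T^2+r_m^2}.$$
This vector has norm at most $r_m$, so the condition on $\rho$ is preserved.

As $T\to\infty$, the bias vector tends to $b_m$ and the projection tends to $P_m+e_0e_0'$. The argument of Lemma 2 shows that $D$ and $\mathcal R$ converge to their values in this limiting configuration. There, every $X_m$ has gained the same term $(e_0'Z)^2$. The selection and $D$ are unchanged, and $\mathcal R$ increases by one.

Finally, (8) and (11) give $f\ge(1-5\varepsilon_q)F-4/3$, and (9) gives $F\ge4L$. Thus (13) proves (b) for all sufficiently large $T$. □

### 3.1 A Fixed Number of Parameters

For fixed $k$ and $\rho$, (9) gives $F=4L+O(1)$. In this case the next term of the worst case can also be found.

**Theorem 2:** Let $D^*$ be the supremum of $D$ over the configurations allowed in Theorem 1. For large $q$,
$$4L-2\log L-4\log\log L-C\ \le\ D^*\ \le\ 4L-2\log L+5k+\frac\rho2+4 .$$
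The lower bound is achieved by a normal regression in which one candidate contains the truth.

*Proof:* Put $\zeta_m=W_m/r_m$, or $\zeta_m=0$ if $r_m=0$. Let $H_m=\frac34X_m+(\zeta_m^+)^2$. Since $2W_m-r_m^2/2\le2(\zeta_m^+)^2$, we have $X_m+W_m+S_m/2\le2H_m$. Hence
$$D+k+\frac{k-\rho}2\le2\mathrm E\big[\max_mH_m\big].\tag{14}$$

For $h\ge0$, standard normal tail bounds give $\mathrm P((\zeta_m^+)^2>h)\le e^{-h/2}/\sqrt{1+h}$. It follows that, for every $x\ge0$,
$$\mathrm P((\zeta_m^+)^2>h-x)\le e^{-(h-x)/2}\sqrt{\frac{1+x}{1+h}}.$$
For $x\le h$ this uses $1+h\le(1+h-x)(1+x)$. For $x>h$ the right side exceeds one.

Take $x=3X_m/4$, which is independent of $\zeta_m$. A change of scale in the $\chi^2_k$ density gives
$$\mathrm E\left[e^{3X_m/8}\sqrt{1+3X_m/4}\right]=2^k\,\mathrm E\sqrt{1+3X_m}\le2^k\sqrt{1+3k}\le4^k.$$
Thus $\mathrm P(H_m>h)\le4^ke^{-h/2}/\sqrt{1+h}$. Integrating the union bound above $h_0=2L-\log L+2k\log4$ yields
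$$\mathrm E\big[\max_mH_m\big]\le h_0+2\sqrt{L/(1+h_0)}\le h_0+2.$$
With (14), this proves the upper bound.

For the lower bound, choose $z$ such that $(q-1)\mathrm P(N(0,1)>z)=\log L$. Mills' ratio gives
$$z^2=2L-\log L-2\log\log L+O(1).$$
Take all projections to be zero, with $b_0=0$ and $b_j=2ze_j$ for orthonormal $e_1,\dots,e_{q-1}$. Then $S_0=0$ and $S_j=4z(e_j'Z-z)$. With probability at least $1-1/L$, some $S_j$ is positive, and then $W_{\hat m}\ge2z^2$. Otherwise $W_{\hat m}=0$ almost surely. Hence $D\ge2z^2(1-1/L)$.

Adding $k-1$ new directions common to all models leaves $D$ unchanged. Step 3 of the preceding proof then gives the required regression. □

### 3.2 Models of Differing Dimensions

When the dimensions differ, the natural parameter is the risk of the best candidate. For $R\ge0$, let $G(R,L)$ be the solution $u>0$ of $I_{R+u}(u)=L$, that is,
$$u-(R+u)\log\left(1+\frac u{R+u}\right)=2L.\tag{15}$$
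By (4), the left side increases from $0$ to $\infty$ in $u$ and decreases in $R$. Thus $G$ is well defined, nondecreasing in each argument and homogeneous of degree one. Applying (5) to $u=U_{R+u}(L)$ gives
$$2\sqrt{RL}\le G(R,L)\le2\sqrt{RL}+8L,\qquad\text{and}\qquad G(R,L)\ge G(0,L)=\frac{2L}{1-\log2}>6L.\tag{16}$$

**Theorem 3:** Consider at most $q$ candidates of arbitrary dimensions, with $q\ge2$ and $\min_m(k_m+r_m^2)\le R$. Write $G=G(R,\log q)$. Then
$$D\le G,\qquad\mathcal R\le R+2G.$$
For large $q$ and every $R\ge0$, some normal regression of this kind has $D\ge(1-C\varepsilon_q)G$ and $\mathcal R\ge R+2(1-C\varepsilon_q)G$.

*Proof:* Put
$$s=\frac G{R+G},\qquad w=\log(1+s),\qquad\lambda=\frac s{1+s}=1-e^{-w},\qquad\eta=\lambda-\frac w2,\qquad\nu=\frac{w-\lambda}2 .$$
Here $0<w\le\log2$. Taylor's theorem gives $\eta\ge w(1-w)/2>0$ and $\nu\ge w^2/4-w^3/12\ge w^2/8$. Define
$$Y_m=\eta(X_m+W_m-k_m)+\nu(S_m-2k_m)=\frac\lambda2X_m-\frac w2k_m+\frac w2W_m-\nu r_m^2 .$$
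Then $\mathrm E[e^{Y_m}]=\exp\{(w^2/8-\nu)r_m^2\}\le1$. Since $\mathrm E[S_{\hat m}-2k_{\hat m}]\ge-R$, (3) gives $\eta D\le L+\nu R$. By (15) and $s-\lambda=s\lambda$,
$$L+\nu R=\frac{R+G}2\{s-w+(w-\lambda)(1-s)\}=\eta G .$$
Thus $D\le G$, and (2) gives the risk bound.

The lower bound uses overfitting by many large models, the mechanism behind minimal penalties [6, 7]. Let
$$u=G(R,L'),\qquad k_0=\lfloor R\rfloor,\qquad K=k_0+\lceil u\rceil-1.$$
Then $K-k_0<u$ and $R+u-2\le K\le R+u$. Also $K\ge2L'$ by (16). By (4), $kI_k(u)$ increases with $k$, so
$$I_K(u)\le\frac{R+u}KL'\le L'+1.$$

Take $\mu=0$, one model of dimension $k_0$, labelled $0$, and $M(L'+1)$ mutually orthogonal models of dimension $K$. For large $q$ there are at most $q$ models. Put $v=U_K(\tau)$. By Lemma 1 and the Chernoff bound, with probability at least $1-2/L$,
$$\max_{m\ne0}X_m\ge K+u+v,\qquad X_0\le k_0+v .$$
On this event a model of dimension $K$ is selected, because $u+v-K>v-k_0$. Then $X_{\hat m}-k_{\hat m}\ge u$ and $X_{\hat m}-k_0\ge2u-1$.

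On every outcome, the definition of $\hat m$ and $k_{\hat m}\ge k_0$ give
$$X_{\hat m}-k_0\ge X_{\hat m}-k_{\hat m}\ge X_0-k_0.$$
By Cauchy–Schwarz and (16), the complementary event contributes at least $-2\sqrt{k_0/L}\ge-2u/L$ to either expectation. Hence
$$D\ge(1-4/L)u,\qquad \mathcal R\ge R+2(1-4/L)u-2.$$
Monotonicity and homogeneity give $u\ge(1-5\varepsilon_q)G$. Together with $G>6L$, this completes the proof. □

## 4 Discussion and Impact

Theorem 1 says that the penalty $2k+2F(k,\rho,\log q)$ removes the asymptotic downward bias for the best of $q$ models of equal dimension, whatever their dependence. As $q$ grows, no fixed fraction of $F$ can be dropped. If some candidate is correct, one may take $\rho=0$, and the penalty depends only on $k$ and $q$. If none is correct, (9) shows that the worst case grows like $\sqrt{2\rho\log q}$ for large $\rho$. This quantifies the unboundedness observed in [3].

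To compare with [2], note that $\alpha(k,q)-k\le U_k(L)$ by (3). Lemma 1 and Cauchy–Schwarz give
$$\alpha(k,q)-k\ge(1-1/L)U_k(L')-\sqrt{2k/L}.$$
By (5) and the concavity of $U_k$, the excess for independent correct models is therefore $(1+o(1))U_k(L)$, uniformly in $k$. Table 1 compares it with the two worst cases.

**Table 1.** Limiting values of $D/\log q$ as $q\to\infty$, evaluated from (4), (7) and (15)

| Limit of $k/\log q$ | 0 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| Independent, all correct [2] | 2.00 | 2.32 | 3.51 | 7.72 | 21.4 |
| Worst case, at least one correct (Theorem 1) | 4.00 | 4.12 | 4.96 | 8.90 | 22.4 |
| Worst case, any dimensions, $R=k$ (Theorem 3) | 6.52 | 6.58 | 7.09 | 10.4 | 23.6 |

The first two rows differ because of the term $W_{\hat m}$. A wrong model is selected when the noise points along its approximation error, which flatters its fit while its predictions remain poor. The example in Theorem 2 with $k=1$ is simply one true predictor accompanied by $q-1$ slightly perturbed copies.

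Orthogonal competitors of this kind are familiar from lower bounds for selection rules in aggregation [11]. The additional ingredient in Theorem 1 is the grid. It lets the search maximise $X_m$ and $W_m$ separately, and divides $\log q$ between them in the least favourable proportion.

### 4.1 The Independent Case as an Upper Bound

It is argued in [2, Section 4.1] that $\alpha(k,q)$ remains an upper bound for dependent models, on the ground that correlation lowers an expected maximum. That principle does not hold in general. For a uniform variate $V$ on $[0,1]$, the pair $(V,1-V)$ has expected maximum $3/4$, against $2/3$ for an independent pair.

When *all* candidates are correct, the conclusion nevertheless follows from Royen's Gaussian correlation inequality [12]. This states that $\mathrm P(Z\in A\cap B)\ge\mathrm P(Z\in A)\mathrm P(Z\in B)$ for closed convex sets symmetric about the origin. Applying it repeatedly to the sets $\{z:\|P_mz\|^2\le x\}$ gives
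$$\mathrm P\big(\max_mX_m\le x\big)\ge\mathrm P(\chi^2_k\le x)^q.$$
If every $r_m=0$, it follows that $k+D=\mathrm E[\max_mX_m]\le\alpha(k,q)$. Equality holds for independent models, which recovers the theorem of [2]. Theorem 2 shows that this bound fails, by a factor approaching two, when only one candidate is required to be correct.

## 5 All-Subsets Selection of Regression Features

The candidates in Theorem 1(b) were chosen freely. One might expect a smaller worst case when $\Gamma$ must consist of all subsets of $k$ out of $p$ features. To first order there is no reduction.

**Theorem 4:** Consider normal regressions with $p$ linearly independent features, where $\Gamma$ consists of all subsets of size $k$ and $\min_mr_m^2\le\rho$. Take suprema over the sample size, the design and the mean. As $p/k\to\infty$, uniformly in $k\ge1$ and $\rho\ge0$,
$$\sup D=(1+o(1))F,\qquad\sup\mathcal R=k+\rho+(2+o(1))F,\qquad F=F\big(k,\rho,k\log(p/k)\big).$$

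*Proof:* The upper bounds follow from Theorem 1(a), (8) and $\log\binom pk\le k\log(ep/k)$.

For the lower bounds, put $q=\lfloor p/k\rfloor$. Take $k$ copies of the regression constructed in Theorem 1(b) with one parameter per model and misspecification bound $\rho/k$. Place them in mutually orthogonal blocks, with a common $T$, and let $\mu$ be the sum of their means.

The features of a block are $Te_0+\sqrt{\rho/k}\,e_1$ and the $Te_0+re_j$. They are linearly independent because $r>\sqrt{\rho/k}$. Add features in new orthogonal directions to reach a total of $p$.

The subset consisting of the $k$ reference features has $r_m^2\le\rho$, so its residual norm is at most $\sqrt\rho+\|Z\|$. A subset that misses a block has residual norm at least $T-\|Z\|$. When $T>\sqrt\rho+2\|Z\|$, the best subset therefore takes exactly one feature from each block. It then coincides with selection carried out separately in the blocks.

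On every outcome, the fitted mean $\hat\mu$ of either procedure satisfies $\|\hat\mu-\mu\|\le\sqrt\rho+2\|Z\|$. Moreover,
$$X_{\hat m}+W_{\hat m}=Z'(\hat\mu-\mu),\qquad X_{\hat m}+r_{\hat m}^2=\|\hat\mu-\mu\|^2.$$
By dominated convergence, $D$ and $\mathcal R$ differ from $k$ times their single-block values by amounts that vanish as $T\to\infty$. The result follows from Theorem 1(b), (8) and the identity $kF(1,\rho/k,\log q)=F(k,\rho,k\log q)$. □

### 5.1 Application: A Sparse True Model

Suppose the mean is a combination of at most $k$ features, so that $\rho=0$. By Theorem 4 and (9), the worst-case excess of best subset selection is $(4+o(1))k\log(p/k)$, and its worst-case squared prediction error is $(8+o(1))k\log(p/k)$. Upper bounds of this order are well known [13] and come from comparing the selected fit with the true mean. Theorem 4 shows that the leading constants cannot be lowered without restricting the design or the signal.

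## 6 Conclusion

This paper extended the bias formula of [2] to dependent and locally misspecified models, and determined its worst case. The worst-case excess is $F(k,\rho,\log q)$ for models of equal dimension and $G(R,\log q)$ for models of arbitrary dimensions. Both are upper bounds for every $q$, and both are attained to first order as $q\to\infty$, uniformly in the remaining parameters. The same functions give the worst-case risk of the selected model. The exact worst case for a given finite $q$, and the term of order $\log\log\log q$ in Theorem 2, are not determined here.

## References

1. Akaike, H.: A new look at the statistical model identification. IEEE Transactions on Automatic Control 19(6), 716–723 (1974)
2. Schmidt, D.F., Makalic, E.: The behaviour of the Akaike Information Criterion when applied to non-nested sequences of models. In: Li, J. (ed.) AI 2010. LNAI, vol. 6464, pp. 223–232. Springer (2010)
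3. Janson, L., Fithian, W., Hastie, T.J.: Effective degrees of freedom: a flawed metaphor. Biometrika 102(2), 479–485 (2015)
4. Tibshirani, R.J., Rosset, S.: Excess optimism: how biased is the apparent error of an estimator tuned by SURE? Journal of the American Statistical Association 114(526), 697–712 (2019)
5. Cauchois, M., Ali, A., Duchi, J.: A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?". arXiv:2112.14353 (2021)
6. Birgé, L., Massart, P.: Gaussian model selection. Journal of the European Mathematical Society 3, 203–268 (2001)
7. Arlot, S.: Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277 (2019)
8. Russo, D., Zou, J.: How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219 (2015)
9. Viakhirev, I., Borodin, K., Mkrtchian, G.: Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948 (2026)
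10. Claeskens, G., Hjort, N.L.: Model Selection and Model Averaging. Cambridge University Press (2008)
11. Juditsky, A., Rigollet, P., Tsybakov, A.B.: Learning by mirror averaging. The Annals of Statistics 36(5), 2183–2206 (2008)
12. Royen, T.: A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. Far East Journal of Theoretical Statistics 48(2), 139–145 (2014)
13. Raskutti, G., Wainwright, M.J., Yu, B.: Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Transactions on Information Theory 57(10), 6976–6994 (2011)
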